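# THE POSSIBLE NUMBERS OF FIXED POINTS OF SATURATED LINEAR NETWORKS, AND THE MAXIMUM FOR EVERY ARCHITECTURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botelho proved that a Brain-State-in-a-Box network on $[0,1]^n$ with finitely many fixed points has at most $3^n-2^n+1$ of them, and characterized equality by exponentially many determinants. We find the exact maximum for every digraph of connections and every set of externally driven neurons. The bound holds for the connected components of the fixed point set, with no finiteness hypothesis, and equality is characterized by linear inequalities, $n^2$ of them in Botelho's setting. In that setting we also show that every integer from $1$ to $3^n-2^n+1$ is the number of fixed points of some network. Such an integer occurs on an open set of weights if and only if it is even or at most $3^n-2^{n+1}+2$.

## 1. Introduction

The Brain-State-in-a-Box model (BSB) of Anderson, Silverstein, Ritz and Jones [1] updates the activities of $n$ neurons by applying a matrix and then clipping each coordinate to an interval. Its fixed points serve as memories, so one wants to know how many there can be and which weights produce them.

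Greenberg [8] and Hui and Żak [11] related diagonal dominance of the weights to the stability of the vertices of the cube. For continuous-time networks, sufficient conditions for $3^n$ or more equilibria appear in [4] and [13]. Sufficient conditions are also known for a closely related system, the absolute value equation, to have its largest finite number of solutions (see [9] and [10, §2.4.4]). Nondegenerate competitive threshold-linear networks with positive inputs have an odd number of fixed points [5, Theorem 2.6]. For Boolean networks, the number of fixed points has been bounded in terms of the interaction digraph [2].

The closest work is that of Botelho [3], on networks with activities in $[0,1]$ and no external input. She showed that a finite fixed point set has at most $3^n-2^n+1$ elements. Her main result [3, Theorem 3.2] characterizes equality by the signs of exponentially many determinants formed from $W-\mathrm{Id}$, where $W$ is the connecting matrix.

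We strengthen that theorem in two directions. First, we solve the extremal problem for every architecture, allowing external inputs and infinite fixed point sets (Theorem 3.1). In Botelho's case the criterion reduces to this: the off-diagonal weights are negative and every row sum exceeds $1$ (Corollary 3.1). We also find how much of the maximum survives when the number of connections is linear in $n$ (Corollary 3.2).

Second, we treat all the values below the maximum. More than $3^n-2^{n+1}+2$ isolated fixed points already force every principal minor of $W-\mathrm{Id}$ to be positive, and this threshold is sharp (Theorem 4.1). We then determine which numbers of fixed points occur, and which can persist under perturbation of the weights (Theorem 4.2). Section 5 describes the orbits of the extremal networks.

## 2. Basic definitions and notation

Let $N=\{1,\dots,n\}$, $\mathcal H=[0,1]^n$, and let $\sigma(s)=\min\{1,\max\{0,s\}\}$ act on vectors coordinatewise. A *network* with connecting matrix $W=[w_{ij}]$ and input $b\in\mathbf R^n$ is the map
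$$T(x)=\sigma(Wx+b).$$
The networks of [3] are those with $b=0$. We put
$$A=[a_{ij}]=W-\mathrm{Id},\qquad f(x)=Ax+b.$$
Subsets of $N$ used as subscripts denote subvectors and submatrices. We write $\mathrm{Fix}(T)$ for the set of fixed points and $c(T)$ for the number of its connected components. Thus $c(T)$ is at least the number of isolated fixed points, and equals $\#\mathrm{Fix}(T)$ when that is finite.

A point $x$ is fixed if and only if each pair $(x_i,f_i(x))$ lies on the union $\Gamma$ of the three pieces
$$\Gamma_0=\{0\}\times(-\infty,0],\qquad \Gamma_*=[0,1]\times\{0\},\qquad \Gamma_1=\{1\}\times[0,\infty).$$

**Definition 2.1.** A *type* is a word $\tau\in\{0,*,1\}^n$. We denote by $I_\tau$, $F_\tau$, $J_\tau$ the positions of $0$, $*$, $1$, respectively, and put $K_\tau=F_\tau\cup J_\tau$. The subscript is dropped when no confusion can arise. The *face* $\Delta_\tau$ consists of the points with $x_i=0$ on $I$, $0<x_i<1$ on $F$, and $x_i=1$ on $J$. The *cell* of $\tau$ is
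$$Z(\tau)=\{x:(x_i,f_i(x))\in\Gamma_{\tau_i}\text{ for all }i\}.$$

The faces partition $\mathcal H$, and we identify a vertex with its type. The cells are compact and convex, possibly empty, and may overlap. Their union is $\mathrm{Fix}(T)$, and a fixed point in $\Delta_\tau$ belongs to $Z(\tau)$.

**Definition 2.2.** An *architecture* $G$ is a loopless digraph on $N$ together with a set $B\subset N$ of *driven* neurons. A network is *supported on* $G$ if $b_i=0$ for $i\notin B$, and $w_{ij}=0$ whenever $i\ne j$ and $j\to i$ is not an arc. The diagonal weights are unrestricted. Neuron $i$ is *stimulated* at $x\in\mathcal H$ if $i\in B$, or if there is an arc $j\to i$ with $x_j>0$.

**Definition 2.3.** A *source* of $K\subset N$ is a strongly connected component $C$ of the induced digraph $G[K]$ that is disjoint from $B$ and receives no arc from $K\setminus C$. A type $\tau$ is *admissible* if every source of $K_\tau$ meets $J_\tau$. The number of admissible types is denoted by $M(G)$.

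The sources of $K$ are pairwise disjoint, so
$$M(G)=\sum_{K\subset N}2^{|K|}\prod_{C\text{ a source of }K}\bigl(1-2^{-|C|}\bigr).$$

**Remark 2.1.** Every vertex of a finite digraph can be reached from a strongly connected component with no entering arc. Hence $\tau$ is admissible if and only if every $i\in F_\tau$ is the end of a directed path in $G[K_\tau]$, possibly of length zero, that starts in $J_\tau\cup B$. In particular, all vertices of $\mathcal H$ are admissible.

**Remark 2.2.** Suppose that the network is supported on $G$, that $x$ vanishes outside $K$, and that $C$ is a source of $K$. Then $f_C(x)=A_{CC}x_C$. Consequently, if $\Delta_\tau$ contains a fixed point and a source $C$ of $K_\tau$ lies in $F_\tau$, then $A_{CC}$ is singular.

## 3. Networks with a maximum number of fixed points

**Theorem 3.1.** *Every network $T$ supported on an architecture $G$ satisfies $c(T)\le M(G)$. Moreover, the following are equivalent.*

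(a) $c(T)=M(G)$.

(b) *$T$ has exactly $M(G)$ fixed points.*

(c) *The weights and inputs satisfy*
$$w_{ii}+b_i+\sum_{j\ne i}\min\{w_{ij},0\}>1\qquad\text{for all } i\in N,\tag{1}$$
$$w_{ij}<0\qquad\text{for all arcs } j\to i\text{ with } i\notin B,\tag{2}$$
$$b_i+\sum_{j\ne i}\max\{w_{ij},0\}<0\qquad\text{for all } i\in B.\tag{3}$$

*When they hold, each face of admissible type contains exactly one fixed point and the other faces contain none.*

The bound is attained for every $G$: give each arc the weight $-1$, and take $b_i=-1$ on $B$ and $w_{ii}=n+2$.

For the complete digraph with $B=\emptyset$, the only source of a nonempty set $K$ is $K$ itself. Then $M(G)=1+\sum_{K\ne\emptyset}(2^{|K|}-1)$, which equals
$$M_n:=3^n-2^n+1.$$
This gives the following form of Theorems 3.1 and 3.2 of [3].

**Corollary 3.1.** *For every real matrix $W$, the fixed point set of $x\mapsto\sigma(Wx)$ has at most $M_n$ components. It has exactly $M_n$ components, or equivalently exactly $M_n$ points, if and only if*
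$$w_{ij}<0\quad(i\ne j)\qquad\text{and}\qquad\sum_{j=1}^n w_{ij}>1\quad(i\in N).$$

These $n^2$ linear forms are independent, so no inequality can be omitted. At the other extreme, $B=N$ gives $M(G)=3^n$, and (1) and (3) are necessary and sufficient for $3^n$ fixed points.

The upper bound does not follow by counting faces, because an isolated fixed point may lie in a face that is not admissible.

**Example 3.1.** Let $n=4$ and $B=\emptyset$, with arcs from each of $1,2$ to each of $3,4$. Take
$$f(x)=(0,\;x_2,\;x_3+2x_1-x_2,\;x_4-2x_1+x_2).$$
The point $(\frac12,1,0,0)$ is fixed, and the source $\{1\}$ shows that its type is not admissible. Any nearby fixed point has $x_2=1$ and $f_3,f_4\le0$. Adding these inequalities gives $x_3=x_4=0$, and then $x_1=\frac12$. So the point is isolated.

The next lemma overcomes this difficulty by enlarging the admissible cells. For each nonempty $C\subset N$ with $A_{CC}$ singular, fix a vector $u^C\ne0$ with $(u^C)^{\mathsf T}A_{CC}=0$, and an index $s_C\in C$ at which $u^C$ is nonzero. Given any type $\tau$, form $\hat\tau$ by changing $1$ to $*$ at $s_C$ for every source $C$ of $K_\tau$ such that $A_{CC}$ is singular and $C\cap J_\tau=\{s_C\}$.

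**Lemma 3.1.** *For a network supported on $G$ we have $Z(\tau)\subset Z(\hat\tau)$ for every type $\tau$, and*
$$\mathrm{Fix}(T)=\bigcup_{\tau\text{ admissible}}Z(\hat\tau).$$

*Proof.* Let $x\in Z(\tau)$, and let $C$ be a source at which $\tau$ is changed. By Remark 2.2, $(u^C)^{\mathsf T}f_C(x)=0$. Since $f_i(x)=0$ for $i\in C\setminus\{s_C\}$, we get $f_{s_C}(x)=0$. Therefore $x\in Z(\hat\tau)$.

Now let $x$ be any fixed point, say $x\in\Delta_\rho$. For each source $C$ of $K_\rho$ contained in $F_\rho$, the matrix $A_{CC}$ is singular by Remark 2.2. Change $*$ to $1$ at $s_C$ for all these sources, and call the result $\tau$. Then $K_\tau=K_\rho$, the type $\tau$ is admissible, and $\hat\tau=\hat\rho$. Hence $x\in Z(\rho)\subset Z(\hat\tau)$. $\square$

*Proof of Theorem 3.1.* Lemma 3.1 expresses $\mathrm{Fix}(T)$ as a union of $M(G)$ convex sets, so $c(T)\le M(G)$. Clearly (b) implies (a).

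*(a) implies (c).* Under (a), the sets $Z(\hat\tau)$, indexed by the admissible types, are nonempty and pairwise disjoint. The zero word is unchanged by $\tau\mapsto\hat\tau$, so the origin is fixed.

Suppose that $a_{jj}=0$ for some $j\notin B$. For the vertex $\tau=e_j$, the type $\hat\tau$ has $*$ at $j$ and $0$ elsewhere. Its cell contains the origin, since $f_j(0)=b_j=0$. This contradicts disjointness. Thus $a_{jj}\ne0$ for all $j\notin B$.

For a vertex $v$, a source with $C\cap J_v=\{s_C\}$ is a singleton outside $B$. It follows that $\hat v=v$. Since $Z(v)$ is nonempty, every vertex is fixed.

If $i$ is stimulated at $v$, the type $\tau$ obtained by replacing $v_i$ with $*$ is admissible by Remark 2.1. Then $f_i(v)\ne0$, since otherwise $v$ would lie in both $Z(\hat v)$ and $Z(\tau)\subset Z(\hat\tau)$. If $i$ is not stimulated at $v$ and $v_i=1$, then $f_i(v)=a_{ii}\ne0$. As $v$ is fixed, we conclude that $f_i(v)>0$ when $v_i=1$, and that $f_i(v)<0$ when $v_i=0$ and $i$ is stimulated.

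To obtain (1), take $v_i=1$ and, for $j\ne i$, take $v_j=1$ exactly when $w_{ij}<0$. To obtain (2), take $v=e_j$. To obtain (3), take $v_i=0$ and, for $j\neq i$, take $v_j=1$ exactly when $w_{ij}>0$.

*(c) implies (b).* Conditions (1)–(3) give, for every $x\in\mathcal H$,
$$\begin{aligned}&f_i(x)>0&&\text{if } x_i=1,\\ &f_i(x)\le0&&\text{if } x_i=0,\text{ with strict inequality exactly when } i\text{ is stimulated at }x.\end{aligned}\tag{4}$$
They also give $b_i+\sum_{j\ne i}\max\{w_{ij},0\}\le0$ for every $i$. Subtracting this from (1) yields
$$a_{ii}>\sum_{j\ne i}|a_{ij}|.\tag{5}$$
Every principal submatrix of $A$ is therefore nonsingular. So each face contains at most one fixed point and, by Remark 2.2, a face that is not admissible contains none.

Let $\tau$ be admissible. For existence we use a sign argument of the kind familiar from multistability theory (cf. [4]). The Poincaré–Miranda theorem [12] says that a continuous map $g:[0,1]^F\to\mathbf R^F$ has a zero if $g_i\le0$ on $\{x_i=0\}$ and $g_i\ge0$ on $\{x_i=1\}$ for every $i$. By (4), it provides a point $x$ in the closure of $\Delta_\tau$ with $f_F(x)=0$. When $F=\emptyset$ we take the vertex itself.

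Again by (4), this point is fixed, $x_i<1$ for $i\in F$, and $x_i>0$ for each $i\in F$ that is stimulated at $x$. Induction along the paths of Remark 2.1 gives $x_i>0$ for all $i\in F$. Hence $x\in\Delta_\tau$, which proves (b) and the last assertion. $\square$

By Corollary 3.1, reaching $M_n$ requires all $n(n-1)$ connections. Linearly many connections suffice for any fixed fraction of $M_n$ smaller than one, and the best fraction can be computed. Let $\mu(n,m)$ be the largest number of isolated fixed points of a network with $n$ neurons, $b=0$, and at most $m$ nonzero off-diagonal weights.

**Corollary 3.2.** *Fix an integer $d\ge0$. If $m=m(n)$ satisfies $m-dn\to\infty$ and $(d+1)n-m\to\infty$, then $\mu(n,m)/3^n\to1-3^{-d}$.*

*Proof.* By Theorem 3.1, $\mu(n,m)/3^n$ is the largest probability that a uniformly random type is admissible, over architectures with $B=\emptyset$ and at most $m$ arcs. Fix $r\ge2$ and let $n$ be large.

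For the lower bound we may assume $d\ge1$. Choose $d$ neurons as hubs, each sending an arc to every non-hub. Let $r$ selected non-hubs send an arc to every hub. This uses $d(n-d)+dr\le m$ arcs. A type is admissible if some hub lies in $K$ and some selected neuron lies in $J$. This event has probability $(1-3^{-d})(1-(2/3)^r)$.

For the upper bound, at least $n-m/(d+1)$ neurons have in-degree at most $d$, and this number tends to infinity. The undirected graph they span has average degree at most $2d$, so a fraction at least $1/(2d+1)$ of them are pairwise nonadjacent. The sunflower lemma [6] says that any sufficiently long list of sets of size at most $d$, repetitions allowed, has $r$ members whose pairwise intersections all equal one set $Y$. We thus find pairwise nonadjacent neurons $i_1,\dots,i_r$ whose in-neighborhoods $U_1,\dots,U_r$ have size at most $d$ and meet pairwise in $Y$.

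The event $Y\subset I$ has probability at least $3^{-d}$. Conditionally on it, the $r$ events "$i_k\in F$ and $U_k\subset I$" are independent, and each has probability at least $3^{-d-1}$. Each makes $\{i_k\}$ a source that misses $J$. So a type fails to be admissible with probability at least $3^{-d}\bigl(1-(1-3^{-d-1})^r\bigr)$. Letting $r\to\infty$ in both bounds finishes the proof. $\square$

## 4. Networks with a prescribed number of fixed points

We now return to the setting of [3]: the matrix $W$ is arbitrary and, unless stated otherwise, $b=0$. Put
$$L_n=3^n-2^{n+1}+2=M_n-(2^n-1).$$
Note that $M_n$ is even and $L_n$ is odd.

A *P-matrix* is a real square matrix whose principal minors are all positive. By a theorem of Fiedler and Pták [7], $Q$ is a P-matrix if and only if every $u\ne0$ has an index $i$ with $u_i(Qu)_i>0$.

**Theorem 4.1.** *If $c(T)>L_n$, then $W-\mathrm{Id}$ is a P-matrix. For every $n$ there is a symmetric $W$ with $\det(W-\mathrm{Id})<0$ and exactly $L_n$ fixed points.*

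**Theorem 4.2.** *For $1\le k\le M_n$, let $\mathcal W_k\subset\mathbf R^{n\times n}$ be the set of connecting matrices with exactly $k$ fixed points.*

(a) *Every $\mathcal W_k$ contains a symmetric matrix.*

(b) *If $k$ is even or $k\le L_n$, then $\mathcal W_k$ has nonempty interior.*

(c) *For the remaining $2^{n-1}-1$ values of $k$, the set $\mathcal W_k$ lies in a proper algebraic subset of $\mathbf R^{n\times n}$.*

For example, three neurons can have any number of fixed points from $1$ to $20$. The numbers $15$, $17$ and $19$ are exactly those that are always destroyed by some arbitrarily small change of weights.

The proofs use two lemmas. Call $W$ *regular* if all principal minors of $A$ are nonzero and every fixed point $x\ne0$ satisfies $f_i(x)\ne0$ whenever $x_i\in\{0,1\}$. Part (c) of the first lemma is an index argument of the kind behind [5, Theorem 2.6]. Here the origin is a degenerate fixed point for every $W$, and it has to be removed first.

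**Lemma 4.1.** (a) *The matrices that are not regular lie in a proper algebraic subset of $\mathbf R^{n\times n}$.*

(b) *The number of fixed points is finite and constant near a regular matrix.*

(c) *If $W$ is regular and $A$ is a P-matrix, this number is even.*

*Proof.* Suppose that all principal minors of $A$ are nonzero, and temporarily allow an input $b$. For each type $\tau$, the equations $x_I=0$, $x_J=1$, $f_F(x)=0$ have a unique solution $x^\tau\in\mathbf R^n$, which is rational in $(W,b)$. Call
$$-f_i(x^\tau)\ \ (i\in I),\qquad x^\tau_i\ \text{ and }\ 1-x^\tau_i\ \ (i\in F),\qquad f_i(x^\tau)\ \ (i\in J)$$
the *margins* of $\tau$. The cell $Z(\tau)$ equals $\{x^\tau\}$ if all margins are nonnegative, and is empty otherwise. When $b=0$, we have $x^\tau=0$ exactly when $J_\tau=\emptyset$.

(a) Let $b=0$ and $J_\tau\ne\emptyset$. At a matrix satisfying the inequalities of Corollary 3.1, all margins of $\tau$ are positive, by Theorem 3.1 and (4). So none of them vanishes identically as a function of $W$. Outside the zero sets of their numerators and of the principal minors, $W$ is regular.

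(b) Let $W$ be regular, $b=0$ and $J_\tau\ne\emptyset$. If no margin of $\tau$ is negative, then $x^\tau$ is a nonzero fixed point, and regularity makes all the margins positive. So either some margin is negative, or all are positive and $x^\tau\in\Delta_\tau$. Both alternatives persist under small changes of $(W,b)$.

The number $q$ of fixed points with some coordinate equal to $1$ is therefore constant near $(W,0)$. For $b=0$ the only other fixed point is the origin, so the total is $q+1$.

(c) Let $T_\delta:\mathbf R^n\to\mathcal H$ be the network with matrix $W$ and input $(\delta,\dots,\delta)$, where $\delta>0$ is small. A fixed point with no coordinate equal to $1$ would satisfy $(Ax)_i\le-\delta$ for all $i$. Then $x\ne0$ and $x_i(Ax)_i\le0$ for all $i$, which is impossible for a P-matrix.

Hence $T_\delta$ has exactly $q$ fixed points, all with positive margins. Near each of them $\mathrm{Id}-T_\delta$ is affine with determinant $\det(-A_{FF})\ne0$, where the empty determinant is $1$. Each thus has local degree $\pm1$. Since $T_\delta$ is bounded, $\mathrm{Id}-T_\delta$ has Brouwer degree $1$ on a large ball. So $q$ is odd and $q+1$ is even. $\square$

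For $K\subset N$ let $\beta(K)=\sum_{i\in K}2^{i-1}$. This is a bijection from the subsets of $N$ onto $\{0,\dots,2^n-1\}$. For $1\le\ell\le2^n$ put
$$E_\ell=1+\sum_{0<\beta(K)<\ell}\bigl(2^{|K|}-1\bigr).$$
In particular, $E_{2^n}=M_n$ and $E_{2^n-1}=L_n$.

**Lemma 4.2.** *Let $1\le\ell\le2^n$ and $\ell\le k\le E_\ell$. There is a symmetric $W$ with exactly $k$ fixed points, which is regular if $k-\ell$ is even and satisfies $\det A<0$ if $\ell<2^n$.*

*Proof.* For $\lambda\in(\ell-1,\ell)$ and $t>1$, put $p_i=2^{i-1}t^{-i}$ and
$$A=\lambda\,\mathrm{diag}(p_it^{-i})-pp^{\mathsf T},\qquad W=\mathrm{Id}+A.$$
By the determinant formula for a rank-one perturbation, $\det A_{KK}$ is a positive multiple of $\lambda-\beta(K)$. Thus all principal minors are nonzero, and $\det A<0$ when $\ell<2^n$. In particular, every nonzero fixed point lies in a face with $J\ne\emptyset$.

Consider such a face $\Delta_\tau$ and let $h=\max K$. For $x\in\Delta_\tau$, put $\theta=p^{\mathsf T}x/\lambda>0$. Then
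$$f_i(x)=\lambda p_it^{-i}(x_i-t^i\theta),$$
which is negative for $i\in I$. So $x$ is fixed if and only if $x_i=t^i\theta$ on $F$ and $t^i\theta\le1$ on $J$. With these values of $x_F$, the definition of $\theta$ becomes
$$(\lambda-\beta(F))\,\theta=\sum_{j\in J}p_j.$$
Since $t>1$, the face contains a fixed point exactly when this equation has a solution with $0<t^h\theta\le1$, the last inequality being strict if $h\in F$. Writing $R=J\setminus\{h\}$, this condition is
$$g_{K,R}(t):=\beta(K\setminus R)+\sum_{j\in R}2^{j-1}t^{h-j}\le\lambda,\quad\text{with strict inequality if } h\in F.\tag{6}$$
The fixed point is then unique. If the inequality in (6) is strict, it satisfies $f_i(x)>0$ for all $i\in J$.

When $R=\emptyset$, we have $J=\{h\}$, and (6) reads $\beta(K)<\lambda$. These types and the origin give exactly $\ell$ fixed points, for every $t$.

Each pair $(K,R)$ with $\emptyset\ne R\subset K\setminus\{\max K\}$ corresponds to two types, one with $h\in J$ and one with $h\in F$. Together they give $2$, $1$ or $0$ fixed points according as $g_{K,R}(t)$ is less than, equal to, or greater than $\lambda$.

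For these pairs, $g_{K,R}$ increases strictly from $\beta(K)$ to infinity on $[1,\infty)$. The polynomials $g_{K,R}$ are pairwise distinct: the value at $1$ determines $K$, and the nonconstant monomials then determine $R$. Two of them agree at only finitely many points. We can therefore choose $\lambda\in(\ell-1,\ell)$ so that no two take the value $\lambda$ at the same $t$.

Now let $t$ decrease from infinity toward $1$. The number of fixed points starts at $\ell$. The pairs with $\beta(K)<\lambda$ cross the level $\lambda$ one at a time, each adding one fixed point at the crossing and a second immediately afterwards. So the count takes every integer value from $\ell$ to
$$\ell+2\sum_{0<\beta(K)<\ell}\bigl(2^{|K|-1}-1\bigr)=E_\ell.$$
The values with the parity of $\ell$ are taken away from the crossings, where $W$ is regular. $\square$

*Proof of Theorem 4.1.* The example is given by Lemma 4.2 with $\ell=2^n-1$ and $k=L_n$.

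Suppose that $A$ is not a P-matrix. In the manner of chain decompositions in extremal set theory, we shall partition the types into chains, each of which accounts for at most one component.

The Fiedler–Pták theorem, applied to $A^{\mathsf T}$, gives $u\ne0$ such that $z=-A^{\mathsf T}u$ satisfies $u_iz_i\ge0$ for all $i$. Let $\varepsilon_i\in\{-1,0,1\}$ be the sign of $u_i+z_i$, let $S=\{i:\varepsilon_i\ne0\}$, and let $s=|S|\ge1$. Then $u_i=\varepsilon_i|u_i|$ and $z_i=\varepsilon_i|z_i|$. For every $x$,
$$\sum_{i\in S}\varepsilon_i\bigl(|z_i|\,x_i+|u_i|\,f_i(x)\bigr)=z^{\mathsf T}x+u^{\mathsf T}Ax=0.\tag{7}$$
Identify $*$ with $\frac12$, so that the types form the grid $\{0,\frac12,1\}^n$. A *chain* is a nonempty intersection of this grid with a line parallel to $\varepsilon$.

*Step 1. The cells of a chain meet at most one component of $\mathrm{Fix}(T)$.*

Since cells are convex, it is enough to consider $x\in Z(\tau)$ and $y\in Z(\tau')$, where $\tau'-\tau$ is a positive multiple of $\varepsilon$, and to show that $x$ and $y$ lie in a common cell. If $\alpha<\alpha'$, every point of $\Gamma_\alpha$ is less than or equal to every point of $\Gamma_{\alpha'}$ in both coordinates. Hence, for $i\in S$,
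$$\varepsilon_i(y_i-x_i)\ge0\qquad\text{and}\qquad\varepsilon_i\bigl(f_i(y)-f_i(x)\bigr)\ge0.$$
Subtracting (7) at $x$ from (7) at $y$ gives a vanishing sum of nonnegative terms. For $i\in S$, at least one of $u_i,z_i$ is nonzero, so $x_i=y_i$ or $f_i(x)=f_i(y)$.

Two points of $\Gamma$ that share a coordinate lie on a common piece $\Gamma_\alpha$. This applies to $(x_i,f_i(x))$ and $(y_i,f_i(y))$ for $i\in S$. For $i\notin S$ these two points lie on a common piece because $\tau_i=\tau_i'$. So $x$ and $y$ lie in a common cell.

*Step 2. Counting the chains.*

Put $r=n-s$. Each chain has exactly one element $\tau$ for which $\tau+\varepsilon/2$ is outside the grid. There are $2^s3^r$ types for which $\tau+\varepsilon/2$ is inside the grid, so there are $3^n-2^s3^r$ chains.

The same count in the smaller grid $\{0,\frac12\}^n$ shows that it meets exactly $2^n-2^r$ chains. Since $f(0)=0$, the origin lies in the cell of every type in the smaller grid. All these chains therefore account for the same component, and
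$$c(T)\le3^n-2^s3^r-(2^n-2^r)+1=L_n-\bigl[2^s(3^r-2^r)-(2^r-1)\bigr].$$
The bracket is nonnegative because $3^r+1\ge2\cdot2^r$ for every integer $r\ge0$. Thus $c(T)\le L_n$. $\square$

*Proof of Theorem 4.2.* For (a), apply Lemma 4.2 with $\ell=\min\{k,2^n\}$.

For (b), use the same $\ell$ if $k\le2^n$ or $k$ is even. If $k$ is odd and $2^n<k\le L_n$, use $\ell=2^n-1$. In each case $k-\ell$ is even, so we obtain a regular matrix in $\mathcal W_k$. It is an interior point by Lemma 4.1(b).

For (c), let $k>L_n$ be odd and $W\in\mathcal W_k$. By Theorem 4.1, $A$ is a P-matrix. By Lemma 4.1(c), $W$ is not regular, and Lemma 4.1(a) applies. $\square$

## 5. Stability properties

Following [3], we call a fixed point $x$ *stable* if $T$ maps some neighborhood of $x$ in $\mathcal H$ to $x$. Botelho showed that the stable fixed points of her extremal networks are the nonzero vertices. Theorem 3.1 forces diagonal dominance, the hypothesis used in [8] and [11], and this yields global information for every architecture.

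**Proposition 5.1.** *Let $T$ be supported on $G$, with $c(T)=M(G)$.*

1. *Every orbit in $\mathcal H$ reaches a fixed point in finitely many steps.*
2. *For almost every initial point, that fixed point is a vertex.*
3. *The stable fixed points are the vertices $v$ at which every neuron with $v_i=0$ is stimulated.*

*Proof.* (1) By (4), a coordinate equal to $0$ or $1$ never changes again. So an orbit $(x^k)$ eventually stays in one face $\Delta_\tau$. We may assume $F\neq\emptyset$. From then on, the differences $y^k=x^{k+1}-x^k$ vanish outside $F$ and satisfy $y_F^{k+1}=W_{FF}y_F^k$. By (5),
$$\gamma=\min_i\Bigl(w_{ii}-\sum_{j\ne i}|w_{ij}|\Bigr)>1.$$
Looking at a coordinate of largest modulus gives $\|y^{k+1}\|_\infty\ge\gamma\|y^k\|_\infty$. The differences are bounded, so they are zero.

(2) Consider the points of the open cube whose first $k$ iterates lie in prescribed faces, with free coordinates $N=F_0\supset F_1\supset\dots\supset F_k\ne\emptyset$. On this set, $x\mapsto(T^kx)_{F_k}$ agrees with an affine map whose linear part is $W_{F_kF_{k-1}}\cdots W_{F_1F_0}$. Each factor is surjective, since it contains a principal submatrix $W_{F_jF_j}$, which is nonsingular by (5). Hence the points of the open cube that reach a fixed point other than a vertex lie in a countable union of proper affine subspaces.

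(3) Let $x$ be fixed. If $f_i(x)\ne0$ for all $i$, then $x$ is stable by continuity. If $f_i(x)=0$, choose a small $\delta\ne0$ with $x+\delta e_i\in\mathcal H$. The $i$-th coordinate of its image is $x_i+w_{ii}\delta\ne x_i$, so $x$ is not stable. The statement now follows from (4). $\square$

When $B=\emptyset$, the stable fixed points are thus the indicator vectors of the dominating sets of $G$.

## 6. Conclusions

The largest number of isolated fixed points that an architecture can carry is the combinatorial quantity $M(G)$. The networks attaining it form an open convex polyhedron in the space of weights and inputs supported on $G$, and all their orbits become stationary in finite time.

Without external input or restrictions on the connections, every count from $1$ to $3^n-2^n+1$ occurs, and the behavior changes at $3^n-2^{n+1}+2$. Up to that value, every count can be made insensitive to small errors in the weights. Above it, $W-\mathrm{Id}$ must be a P-matrix, and exactly the even counts can be made so.
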